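# Local Enumeration of Causal Effects in Ancestral Graph Markov Models: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Malinsky and Spirtes (2016) asserts that the local and global versions of their LV-IDA algorithm return the same set of causal effects. We show that the theorem is false as printed: in a linear Gaussian model with seven measured variables, the global output is $\{1\}$ and the local output is $\{4/3, 3/2\}$. We then give a short proof of a corrected theorem. The correction keeps the original inputs, local vertex set and enumeration, and inserts one polynomial-time step before each effect is evaluated. The same argument proves the original statement, with no change to the algorithm, whenever no possibly directed path leaves the local set and returns to it. The proof rests on the fact that, within an equivalence class, the reported effect depends only on the edges that meet the district of the treatment.

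**Keywords:** Causal inference, ancestral graphs, covariate adjustment, Markov equivalence

## 1. Introduction

Whether a regression coefficient measures a causal effect depends on the causal graph, and observational data usually determine that graph only up to Markov equivalence. The IDA procedure of Maathuis et al. (2009) therefore reports the effects implied by all graphs in the equivalence class. Malinsky and Spirtes (2016), henceforth MS, extend it to systems with latent variables. Their "global" algorithm lists the whole class, while their "local" algorithm lists orientations of a subgraph around the treatment. MS Theorem 4.2 states that the two outputs are equal as sets.[^1]

That statement cannot be proved as it stands, because it is false. The local subgraph may contain a confounder but omit part of the directed path from it to the outcome, and the confounder is then dropped from the regression. We prove the equality, for every partial ancestral graph, once each listed graph is completed to a graph on all the variables before it is evaluated (Theorem 4.1). We also prove it for the unmodified algorithm under a convexity condition (Corollary 4.1).

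MS try to extend every listed graph to a member of the equivalence class, using a lemma on chordal graphs and a case analysis involving the FCI orientation rules. Such an extension need not exist, and it is more than the theorem requires. We keep only the edges that meet the district of the treatment. These edges determine the effect, and the changes made to them in the subgraph can be repeated in the full graph. Both facts follow from elementary arguments about ancestors and unshielded colliders. The only outside results used to prove the equality are those which already justify the global enumeration.

Several ingredients are borrowed. Propagating directions along unshielded paths is standard, and one step of Lemma A.3 is the soundness argument for rule $\mathcal R9$ of Zhang (2007). The backward walk along a collider path in Lemma A.2 follows a device of Zhang and Spirtes (2005). A district together with its parents gives the Markov blanket of Richardson (2003). MS already use the algorithm of Dor and Tarsi (1992), and the fact that restrictions of global graphs appear in the local list is their Lemma A.5, which we reprove.

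A different approach avoids listing graphs altogether. Wang et al. (2023) and Wang et al. (2024) characterize the possible adjustment sets directly, and also describe them through bidirected paths from the treatment. Their results concern other algorithms and are not used here. We know of no earlier counterexample to MS Theorem 4.2 and no other proposed proof of it.

[^1]: Numbered references to MS are to their technical report. We make no claim about other versions of the paper or about the accompanying software.

## 2. Definitions and Background

A mixed graph has edges $\to$ and $\leftrightarrow$, with at most one edge between two vertices. The symbol $*$ stands for any edge mark, and $\mathcal G[\mathbf Z]$ is the subgraph induced by $\mathbf Z$. Every vertex belongs to its own ancestor set $An$ and descendant set $De$. A mixed graph is *ancestral* if no edge has an arrowhead at an ancestor of its other endpoint. Thus, in an ancestral graph,

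$$C \mathrel{*\!\!\to} A \to B \text{ with } C, B \text{ adjacent} \quad\Longrightarrow\quad C \mathrel{*\!\!\to} B. \tag{1}$$

A triple $\langle A,B,C\rangle$ of consecutive vertices on a path is a *collider* if both edges are into $B$. It is a *triangle* if $A$ and $C$ are adjacent, and *unshielded* otherwise. A *collider path* has only collider triples, and an *unshielded path* has only unshielded triples. The *district* of $X$ consists of $X$ and all vertices joined to it by bidirected paths. An edge *meets* a set if at least one endpoint lies in the set. We call two ancestral graphs *similar* if they have the same vertices, adjacencies and unshielded colliders.

A maximal ancestral graph (MAG) is an ancestral graph in which every non-adjacent pair can be m-separated (Richardson and Spirtes, 2002). Like MS, we exclude selection variables. A partial ancestral graph (PAG) $\mathcal P$ on $\mathbf V$ represents a Markov equivalence class $[\mathcal P]$ of MAGs. It displays the marks shared by all members and has circles elsewhere. Its edges are $\to$, $\leftrightarrow$, $\circ\!\!\to$ and $\circ\!\!-\!\!\circ$.

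**Definition 2.1** (*Seed*) A seed of $\mathcal P$, or of an induced subgraph of $\mathcal P$, is obtained by turning each $\circ\!\!\to$ into $\to$ and directing the $\circ\!\!-\!\!\circ$ edges so that they form no directed cycle and no unshielded collider.[^2]

**Definition 2.2** (*Legal change*) Replacing $A\to B$ by $A\leftrightarrow B$ in a mixed graph is legal if:

(i) there is no other directed path from $A$ to $B$;

(ii) $C\to A$ implies $C\to B$, and $C\leftrightarrow A$ implies $C\mathrel{*\!\!\to}B$;

(iii) there is no path $\langle D,\dots,Q,A,B\rangle$ with at least three edges such that $D$ is not adjacent to $B$ and each vertex strictly between $D$ and $A$ is both a collider on the path and a parent of $B$.

By (i) and (ii), a legal change turns an ancestral graph into a similar one. We use the following published results, none of which concerns subgraphs or adjustment.

**Theorem 2.1** *Let $\mathcal P$ be a PAG.*

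(a) *The members of $[\mathcal P]$ are similar* (Spirtes and Richardson; see Zhang and Spirtes, 2005: Proposition 1).

(b) *Every seed of $\mathcal P$ is in $[\mathcal P]$* (Zhang, 2006: Lemma 4.3.6; Zhang, 2007: Lemma 4).

(c) *A legal change in a member of $[\mathcal P]$ yields a member of $[\mathcal P]$* (Zhang and Spirtes, 2005: Lemma 1).

(d) *Every member of $[\mathcal P]$ arises by legal changes from a member whose bidirected edges all appear in $\mathcal P$* (Zhang and Spirtes, 2005: Proposition 2, Theorem 1, and the remark after Theorem 3).

The starting graph in (d) is a seed, since it is acyclic and, by (a), its unshielded colliders all appear in $\mathcal P$. Each changed mark varies within $[\mathcal P]$, so it is a circle in $\mathcal P$.

[^2]: It does not matter whether shielding is judged in $\mathcal P$ or among the $\circ\!\!-\!\!\circ$ edges alone. If two sides of a triangle are $\circ\!\!-\!\!\circ$, so is the third (Zhang, 2007: Lemma 2, P1).

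## 3. The LV-IDA Approach

Fix a treatment $X=X_i$ and an outcome $Y$. An edge $X\to C$ is *visible* if some vertex not adjacent to $C$ is joined to $X$ by a collider path, possibly a single edge, that is into $X$ and whose inner vertices are parents of $C$. Deleting the visible edges out of $X$ from $\mathcal G$ gives $\mathcal G_{\underline X}$.

Write $\mathbf D(\mathcal G)$ for D-SEP$(X,Y,\mathcal G_{\underline X})$. This is the set of vertices other than $X$ that are joined to $X$ by a collider path of $\mathcal G_{\underline X}$ lying entirely in $An(\{X,Y\},\mathcal G_{\underline X})$. Let $\beta_{X|\mathbf S}$ be the coefficient of $X$ when $Y$ is regressed on $X$ and $\mathbf S$. Following Maathuis and Colombo (2015), LV-IDA assigns to $\mathcal G$ the first of the following values that applies:[^3]

$$
\theta(\mathcal G)=
\begin{cases}
0 & \text{if } Y\notin De(X,\mathcal G),\\
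\text{NA} & \text{if } Y\in adj(X,\mathcal G_{\underline X}) \text{ or } \mathbf D(\mathcal G)\cap De(X,\mathcal G)\neq\emptyset,\\
\beta_{X|\mathbf D(\mathcal G)} & \text{otherwise.}
\end{cases}
$$

As a set, the global output is $\Theta_i=\{\theta(\mathcal M):\mathcal M\in[\mathcal P]\}$.

Call a triple *admissible* if it is a collider or a triangle in $\mathcal P$. The set $pds(X,Y,\mathcal P)$ consists of the vertices reached from $X$ by paths whose triples are all admissible. A path is *possibly directed* if no arrowhead on it points back toward its start; such paths, including trivial ones, define $possibleDe$ and $possibleAn$. The local algorithm works with

$$\mathbf Z_i=possibleDe(X,\mathcal P)\cup pds(X,Y,\mathcal P),\qquad \mathcal P^*=\mathcal P[\mathbf Z_i].$$

It applies the ZML procedure (MS Algorithm A.1) to $\mathcal P^*$. Starting from each seed $\mathcal S^*$ of $\mathcal P^*$, ZML generates every graph $\mathcal H$ that can be reached by legal changes at circle marks. Legality is judged within the subgraph. MS also discard seeds that do not extend to seeds of $\mathcal P$. The local output $\Theta_i^L$ collects the values $\theta(\mathcal H)$, and MS Theorem 4.2 asserts that $\Theta_i^L$ and $\Theta_i$ are equal as sets.

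[^3]: We read the three cases as exclusive, and judge visibility in the graph being evaluated, as Maathuis and Colombo do for MAGs. Neither convention affects the counterexample.

## 4. Intervention Effects from Local Enumeration

We begin with the obstacle, which is verified in Section 5.

**Proposition 4.1** *There is a linear Gaussian model for which $\Theta_i$ and $\Theta_i^L$, computed from the true PAG and the true covariance matrix, are disjoint.*

The failure comes from reading ancestor relations off $\mathcal H$. To repair it, we restore the rest of the graph before evaluating $\theta$. One orientation of the rest is enough.

**Definition 4.1** (*Completion*) Let ZML generate $\mathcal H$ from a seed $\mathcal S^*$ of $\mathcal P[\mathbf Z]$, and let $\mathbf K$ be the district of $X$ in $\mathcal H$. Suppose $\mathcal S$ is a seed of $\mathcal P$ such that $\mathcal S[\mathbf Z]=\mathcal S^*$ and every $\circ\!\!-\!\!\circ$ edge between $\mathbf K$ and $\mathbf V\setminus\mathbf Z$ is directed out of $\mathbf K$. Copy into $\mathcal S$ the bidirected edges of $\mathcal H[\mathbf K]$, replacing the corresponding edges. The resulting graph $\widehat{\mathcal H}$ is a completion of $(\mathcal S^*,\mathcal H)$.

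Finding $\mathcal S$ requires no enumeration. In the graph of $\circ\!\!-\!\!\circ$ edges, direct the prescribed edges, and reject if they form an unshielded collider. Otherwise apply the algorithm of Dor and Tarsi (1992). In polynomial time, it extends a partially directed graph to a DAG with no further unshielded colliders, or reports that this is impossible.

**Algorithm 4.1: LV-IDA("local, with completion")**

> **Input:** PAG $\mathcal P$, covariance matrix of $X_1,\dots,X_p,Y$
>
> **Output:** Sets $\widehat\Theta_i^L$, $i=1,\dots,p$
>
> For $i=1$ to $p$:
>
> 1. Form $\mathbf Z_i$ and $\mathcal P^*$, and run ZML on $\mathcal P^*$.
> 2. Whenever a graph $\mathcal H$ is generated from a seed $\mathcal S^*$ (before duplicates are removed), look for one completion $\widehat{\mathcal H}$ of $(\mathcal S^*,\mathcal H)$.
> 3. If there is one, add $\theta(\widehat{\mathcal H})$ to $\widehat\Theta_i^L$.

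**Theorem 4.1** *For every PAG, and however the completions are chosen, $\widehat\Theta_i^L=\Theta_i$ for all $i=1,\dots,p$.*

The proof appears in Appendix A. It shows that the two algorithms use the same adjustment sets, so the equality holds for sample as well as population covariance matrices. It also shows that $\mathbf Z_i$ may be reduced to $\{X\}\cup pds(X,Y,\mathcal P)$ in Algorithm 4.1.

The completion step is sometimes unnecessary. Call $\mathbf Z$ *convex* if $\mathbf Z=possibleDe(\mathbf Z,\mathcal P)\cap possibleAn(\mathbf Z,\mathcal P)$.

**Corollary 4.1** *The local algorithm of MS, run on any convex set $\mathbf Z\supseteq\mathbf Z_i$, returns the set $\Theta_i$. In particular, MS Theorem 4.2 holds as printed whenever $\mathbf Z_i$ is convex.*

This gives a second repair for arbitrary PAGs. Replace $\mathbf Z_i$ by $possibleDe(\mathbf Z_i,\mathcal P)\cap possibleAn(\mathbf Z_i,\mathcal P)$, which is convex by transitivity, and change nothing else. This repair may enlarge the enumeration, whereas Algorithm 4.1 does not.

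## 5. Examples

First we prove Proposition 4.1. Let $A$, $B$, $L$ and the error terms be independent standard normal variables, with $L$ unmeasured, and put

$$X=A+L+\varepsilon_X,\qquad T=B+L+\varepsilon_T,$$

$$U=T+\varepsilon_U,\qquad W=U+\varepsilon_W,\qquad Y=X+W+\varepsilon_Y.$$

The MAG is obtained by replacing $X\leftarrow L\to T$ with $X\leftrightarrow T$. Its PAG is

$$A\mathrel{\circ\!\!\to}X\leftrightarrow T\mathrel{\leftarrow\!\!\circ}B,\qquad T\to U\to W\to Y\leftarrow X.$$

Indeed, the unshielded colliders at $X$ and $T$ fix the arrowheads there, and the unshielded non-colliders then force the four directed edges. Each of $A\to X$ and $B\to T$ can be legally changed, independently of the other. So the class has four members.

In all four, $X\to Y$ is visible because of $A$, and $T$ is an ancestor of $Y$. Hence $\{T\}\subseteq\mathbf D(\mathcal M)\subseteq\{A,B,T\}$. Since $Y-X-T$ is independent of $(A,B,T,X)$, we get $\Theta_i=\{1\}$, the true effect.

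The set $\mathbf Z_i$ contains $X$ and its neighbors $A,T,Y$. It also contains $B$ and $W$, through the colliders at $T$ and $Y$. It omits $U$, because $U$ is not a possible descendant of $X$ and neither $\langle X,T,U\rangle$ nor $\langle Y,W,U\rangle$ is admissible.

In every locally listed graph $\mathcal H$, then, $T$ has no children and $X\to Y$ is still visible. So $\mathbf D(\mathcal H)=\{A\}$ if $A\to X$, and $\mathbf D(\mathcal H)=\emptyset$ if $A\leftrightarrow X$. We have $\operatorname{Var}(X)=3$, $\operatorname{Var}(X\mid A)=2$ and $\operatorname{Cov}(X,T)=\operatorname{Cov}(X,T\mid A)=1$. Therefore

$$\Theta_i^L=\left\{1+\tfrac13,\ 1+\tfrac12\right\},$$

which is disjoint from $\Theta_i$. □

By continuity, the outputs remain disjoint on an open set of parameters, so the failure also occurs for faithful distributions. The faulty step is in MS Lemma A.2. The set $pds$ contains D-SEP, but its induced subgraph does not determine D-SEP.

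Next we show why some listed graphs must be rejected. The MAG $C\to A_1\to B_1\leftrightarrow X\leftrightarrow B_2\leftarrow A_2\leftarrow C$ is a six-cycle, with PAG

$$X\leftrightarrow B_1\mathrel{\leftarrow\!\!\circ}A_1\mathrel{\circ\!\!-\!\!\circ}C\mathrel{\circ\!\!-\!\!\circ}A_2\mathrel{\circ\!\!\to}B_2\leftrightarrow X.$$

Here $\mathbf Z_i$ omits only $C$, and ZML generates a graph containing both $A_1\leftrightarrow B_1$ and $A_2\leftrightarrow B_2$. In a member of $[\mathcal P]$, these edges would force the new unshielded collider $A_1\to C\leftarrow A_2$. Thus MS Lemma A.4, which says that every listed graph extends, is also false. Definition 4.1 rejects this graph.

## 6. Conclusion

The printed local and global versions of LV-IDA can disagree, even with perfect knowledge of the PAG and the distribution. The enumeration proposed by MS is nevertheless sufficient: completing each listed graph, and rejecting those with no completion, recovers exactly the global output. The price is a polynomial-time computation on the full graph for each graph generated. When the local set is convex, the original algorithm is already correct.

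## Appendix A.

In this appendix $\mathbf Z$ is any vertex set containing $X$ and $pds(X,Y,\mathcal P)$.

**Lemma A.1** *Let $\mathcal G$ and $\mathcal G'$ be similar. An unshielded directed path of $\mathcal G$ whose first edge also appears in $\mathcal G'$ is directed in $\mathcal G'$. Hence a vertex with the same children in both graphs has the same descendants in both.*

**Proof.** Each inner vertex of the path is a non-collider in $\mathcal G'$, so an edge into it is followed by an edge out of it. For the second claim, a shortest directed path between two vertices of an ancestral graph is unshielded, since any chord would point forward and shorten it. □

**Lemma A.2** *Let $\mathcal G$ and $\mathcal G'$ be similar, and let $\mathbf K$ be the district of $X$ in $\mathcal G$. If the graphs agree on every edge that meets $\mathbf K$, then $\theta(\mathcal G)=\theta(\mathcal G')$.*

**Proof.** The district of $X$ in $\mathcal G'$ is also $\mathbf K$, so the hypothesis is symmetric. A collider path into $X$ has its inner vertices in $\mathbf K$, so the same edges out of $X$ are visible in both graphs. By Lemma A.1, each vertex of $\mathbf K$ has the same descendants in both. We may therefore assume that $Y\in De(X)$ in both, since otherwise both values are $0$. Then $An(\{X,Y\},\mathcal G_{\underline X})=An(Y,\mathcal G)$, and likewise for $\mathcal G'$.

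*Case 1. In neither graph does a directed path from $X$ to $Y$ start with an invisible edge.* Then $Y\notin adj(X,\mathcal G_{\underline X})$, and every path in the definition of $\mathbf D(\mathcal G)$ is into $X$. So $\mathbf D(\mathcal G)\cup\{X\}$ consists of the vertices reached from $X$ by bidirected paths within $\mathbf K\cap An(Y,\mathcal G)$, together with their parents. The same holds in $\mathcal G'$, with the same paths and parents. Thus the two values agree.

*Case 2. One graph, say $\mathcal G$, has such a path.* Take a shortest one, $X\to C\to\cdots\to Y$. Then $C\in\mathbf D(\mathcal G)\cap De(X,\mathcal G)$, so $\theta(\mathcal G)=\text{NA}$. It suffices to show that the path is directed in $\mathcal G'$ too. This is immediate if $C=Y$. Otherwise let $E$ follow $C$ on the path. The part from $C$ to $Y$ is unshielded, so by Lemma A.1 we need only show that $C\to E$ is in $\mathcal G'$.

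If $X$ and $E$ are not adjacent, Lemma A.1 gives this as well. If they are adjacent, then $X\to E$, and this edge is visible by minimality. So there is a collider path $\langle Q_0,\dots,Q_k=X\rangle$ into $X$ with $Q_0$ not adjacent to $E$. Let $j\ge0$ be least such that $Q_{j+1},\dots,Q_k$ are all parents of $C$; note that $j<k$. Since $X\to C$ is invisible, $Q_j$ is adjacent to $C$. Both graphs contain $Q_j\mathrel{*\!\!\to}Q_{j+1}\to C$, so by (1) both contain $Q_j\mathrel{*\!\!\to}C$.

If $j>0$, then $Q_j\in\mathbf K$ is not a parent of $C$. So $Q_j\leftrightarrow C$ and $C\in\mathbf K$, and $C\to E$ is in $\mathcal G'$ by hypothesis. If $j=0$, then $\langle Q_0,C,E\rangle$ is an unshielded non-collider, which again gives $C\to E$ in $\mathcal G'$. □

For the next lemma, observe that by Theorem 2.1(a),

$$\text{a triple that is a collider in some member of }[\mathcal P]\text{ is admissible.}\tag{2}$$

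**Lemma A.3** *In the notation of Definition 4.1, $\widehat{\mathcal H}\in[\mathcal P]$. Moreover, $\widehat{\mathcal H}$ agrees with $\mathcal H$ on the edges within $\mathbf Z$ that meet $\mathbf K$, and its edges between $\mathbf K$ and $\mathbf V\setminus\mathbf Z$ are directed out of $\mathbf K$.*

**Proof.** Since $\mathcal H$ is similar to $\mathcal S[\mathbf Z]$, each collider of $\mathcal H$ is a triangle or a collider of $\mathcal S$. So bidirected paths of $\mathcal H$ have only admissible triples. This has two consequences for a vertex $C\notin\mathbf Z$.

(α) *$C$ is not adjacent to both ends of a bidirected edge of $\mathcal H[\mathbf K]$.* Otherwise take a bidirected path from $X$ that ends with this edge, traversed in either direction, and append $C$. The last triple is a triangle, so $C\in pds(X,Y,\mathcal P)$, a contradiction.

(β) *$\mathcal S$ has no edge $C\mathrel{*\!\!\to}A$ with $A\in\mathbf K$.* By the choice of $\mathcal S$, such an edge is not $\circ\!\!-\!\!\circ$ in $\mathcal P$, so its arrowhead at $A$ is in $\mathcal P$. Also $A\ne X$, since $\mathbf Z$ contains the neighbors of $X$. Take a bidirected path of $\mathcal H$ from $X$ to $A$, with last edge $B\leftrightarrow A$. The mark at $A$ on that edge is not a tail in $\mathcal P$, so $\langle B,A,C\rangle$ is a collider in some member of $[\mathcal P]$. By (2), we again get $C\in pds(X,Y,\mathcal P)$.

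Let $\mathcal S^*=\mathcal H_0,\dots,\mathcal H_n=\mathcal H$ be the successive graphs through which ZML reaches $\mathcal H$. Each changed edge is bidirected in $\mathcal H$, so it has both ends in $\mathbf K$ or neither. Let $\mathcal G_t$ be $\mathcal S$ with those of the first $t$ changes that lie in $\mathbf K$. Then $\mathcal G_n=\widehat{\mathcal H}$. Each $\mathcal G_t$ agrees with $\mathcal H_t$ on the edges within $\mathbf Z$ that meet $\mathbf K$, and by (β) its edges between $\mathbf K$ and $\mathbf V\setminus\mathbf Z$ are out of $\mathbf K$. This proves the second claim.

We show by induction that $\mathcal G_t\in[\mathcal P]$. For $t=0$ this is Theorem 2.1(b). By Theorem 2.1(c), it suffices to check that the next change, of an edge $A\to B$ in $\mathbf K$, is legal in $\mathcal G_t$.

*Condition (i).* Suppose $\mathcal G_t$ has a path $A\to C_1\to\cdots\to C_m\to B$, with $m\geq1$ minimal. If $m=1$, then $C_1\in\mathbf Z$ by (α). The path then lies in $\mathcal H_t$, contrary to legality there. If $m\ge2$, minimality implies that the path is unshielded and that $C_1$ is not adjacent to $B$. The mark being changed is a circle, so some $\mathcal M\in[\mathcal P]$ contains $B\mathrel{*\!\!\to}A$. The unshielded non-collider $\langle B,A,C_1\rangle$ forces $A\to C_1$ in $\mathcal M$. By Lemma A.1, $A$ is an ancestor of $B$ in $\mathcal M$, which contradicts the arrowhead at $A$.

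*Conditions (ii) and (iii).* A violation of either is determined by a collider path into $A$ and the edges, present or absent, between its vertices and $B$. For (ii) the path is a single edge. For (iii) it runs from $D$ to $A$, and it is into $A$ because (i) excludes $A\to Q\to B$.

Trace this path backward from $A$. An edge into a vertex of $\mathbf K$ has its other end in $\mathbf Z$, and so belongs to $\mathcal H_t$. If the edge is bidirected, that other end is again in $\mathbf K$. Hence the whole path lies in $\mathcal H_t$. Since $B\in\mathbf K$, the edges between the path and $B$ are the same in both graphs. The violation would therefore occur in $\mathcal H_t$, where the change is legal. □

**Proof of Theorem 4.1.** Take $\mathbf Z=\mathbf Z_i$. Lemma A.3 gives $\widehat\Theta_i^L\subseteq\Theta_i$.

Conversely, let $\mathcal M\in[\mathcal P]$. By Theorem 2.1(d), it arises from a seed $\mathcal S_0$ by legal changes at circle marks. Conditions (i)–(iii) are inherited by induced subgraphs containing the changed edge, so ZML generates $\mathcal H=\mathcal M[\mathbf Z]$ from $\mathcal S_0[\mathbf Z]$.

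By (2), every collider path from $X$ in $\mathcal M$ lies in $\mathbf Z$. So $X$ has the same district $\mathbf K$ in $\mathcal M$ and in $\mathcal H$. For the same reason, the edges between $\mathbf K$ and $\mathbf V\setminus\mathbf Z$ are directed out of $\mathbf K$ in $\mathcal M$, and hence in $\mathcal S_0$. Thus $\mathcal S_0$ satisfies Definition 4.1, and a completion exists.

By Lemma A.3, whichever completion $\widehat{\mathcal H}$ is chosen lies in $[\mathcal P]$ and agrees with $\mathcal M$ on every edge that meets $\mathbf K$. Lemma A.2 gives $\theta(\mathcal M)=\theta(\widehat{\mathcal H})\in\widehat\Theta_i^L$. □

**Proof of Corollary 4.1.** For $\mathcal M\in[\mathcal P]$, the set $\mathbf Z$ contains all descendants of $X$, all collider paths from $X$, and all directed paths between its own members. If $Y\notin\mathbf Z$, both outputs are $\{0\}$. Otherwise $\mathcal M[\mathbf Z]$ contains everything to which the definition of $\theta$ refers, so $\theta(\mathcal M[\mathbf Z])=\theta(\mathcal M)$. As shown above, $\mathcal M[\mathbf Z]$ is listed. Thus every global value is a local value.

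Conversely, let ZML generate $\mathcal H$ from $\mathcal S^*$. By convexity, no $\circ\!\!-\!\!\circ$ edge leaves $\mathbf Z$. Orienting the edges not within $\mathbf Z$ as in any seed of $\mathcal P$ therefore extends $\mathcal S^*$ to a seed satisfying Definition 4.1, and gives a completion $\widehat{\mathcal H}\in[\mathcal P]$. The graphs $\mathcal H$ and $\widehat{\mathcal H}[\mathbf Z]$ are both similar to $\mathcal S^*$, and they agree on the edges that meet $\mathbf K$. By Lemma A.2,

$$\theta(\mathcal H)=\theta(\widehat{\mathcal H}[\mathbf Z])=\theta(\widehat{\mathcal H})\in\Theta_i.\qquad\square$$
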